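\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bartlett Correction of Jackknife Empirical Likelihood for Bounded U-Statistics and for the Sen and Sen--Shorrocks--Thon Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jackknife empirical likelihood (JEL) has recently been used to build confidence intervals for the Sen and Sen--Shorrocks--Thon (SST) poverty indices. We determine when JEL inherits the Bartlett correctability of empirical likelihood. The setting is a scalar, non-degenerate, one-sample U-statistic of i.i.d.\ data, with a bounded kernel of any degree.

Unless two explicit functionals vanish, no non-random rescaling of the JEL statistic approximates the chi-square law to better than order $n^{-1}$. The converse holds under a non-lattice condition. For the Sen and SST indices, the criterion fails at every income distribution for which the U-statistic is non-degenerate.

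We then modify the pseudo-values in closed form, keeping a single linear constraint. With an explicit estimated Bartlett factor, the coverage error becomes $O(n^{-3/2+\vartheta})$ for every $\vartheta>0$ under the non-lattice condition, and $O(n^{-2})$ under a stronger form of it. For both poverty indices, the rate $O(n^{-2})$ holds whenever the income distribution has an absolutely continuous component below the poverty line.
\end{abstract}

\noindent\textbf{Keywords:} Bartlett correction; Edgeworth expansion; JEL; Sen index; Sen--Shorrocks--Thon index; U-statistic.

\section{Introduction}

The poverty indices of Sen (1976) and Shorrocks (1995) weight each income gap by a rank, and so are nonlinear in the income distribution. Normal approximations for their estimators were developed by Bishop et al.\ (1997), Xu (1998) and Davidson (2009). Sreelakshmi, Suresh and Kattumannil (2026) represented both indices through kernels of degree two and applied the jackknife empirical likelihood (JEL) of Jing et al.\ (2009). Their aim was better coverage, which they assessed by simulation. A Wilks theorem cannot settle that question, because the normal interval has the same limiting coverage.

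The theoretical case for the empirical likelihood (EL) of Owen (1988) is made at the next order. DiCiccio, Hall and Romano (1991) showed that, for smooth functions of a vector mean, dividing the EL statistic by a factor $1+b/n$ reduces its coverage error from order $n^{-1}$ to order $n^{-2}$. Chen and Cui (2006) extended this Bartlett correction to estimating equations with nuisance parameters. The property is fragile: it is lost when the likelihood is replaced by other common discrepancies (Jing and Wood, 1996; Corcoran, 1998).

For a U-statistic, EL has a nonlinear constraint. Wood, Do and Broom (1996) proposed to linearize the constraint repeatedly. JEL avoids it by applying EL for a mean to the jackknife pseudo-values. Matsushita and Otsu (2021) modified the pseudo-values to restore the first order limit under nonstandard asymptotics. We know of no result that decides whether JEL is Bartlett correctable.

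Part of the difficulty is the lack of a suitable Edgeworth expansion. A U-statistic is in general not a function of finitely many means. Under Cram\'er's condition, Bentkus, G\"otze and van Zwet (1997) obtain a remainder $O(n^{-1})$ for symmetric statistics. A remainder $o(n^{-1})$ has required an eigenvalue condition (Bickel, G\"otze and van Zwet, 1986) or an irreducibility condition (Bloznelis and G\"otze, 2022). Expansions for jackknife-studentized statistics are given by Maesono (1997) and Putter and van Zwet (1998). None of these results reaches order $n^{-2}$.

This paper settles the question for scalar, non-degenerate, one-sample U-statistics with bounded kernels. We compute the $n^{-1}$ term in the coverage of JEL and obtain a criterion for Bartlett correctability. The criterion is necessary with no further assumption, and sufficient under a non-lattice condition. The Sen and SST indices never meet it. We then give modified pseudo-values that are Bartlett correctable under the same non-lattice condition, together with an explicit factor. For the two indices this yields confidence sets with coverage error $O(n^{-2})$, provided that incomes have an absolutely continuous component below the poverty line.

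Section 2 contains the general theorems. Sections 3 and 4 treat the Sen and SST indices. Section 5 evaluates the error terms in an example, and Section 6 concludes. The proofs are in the Appendix.

\section{Higher order inference for U-statistics}

Let $X,X_1,\ldots,X_n$ be independent with law $F$ on a standard Borel space. Let $h$ be a symmetric measurable kernel of degree $m\ge2$, and put
$$h_k(x_1,\ldots,x_k)=E\,h(x_1,\ldots,x_k,X_{k+1},\ldots,X_m).$$
Throughout this section we assume that
\begin{equation}\label{A}
h\text{ is bounded},\qquad E\,h=0,\qquad \sigma^2:=m^2E\,h_1(X)^2>0 .
\end{equation}
In applications $h$ is an estimating kernel $h_\theta$ at the true value of $\theta$, which is all that matters for coverage.

Let $U$ be the U-statistic with kernel $h$, and $U_{-i}$ its value without $X_i$. The pseudo-values are $V_i=nU-(n-1)U_{-i}$. For real numbers $Y_1,\ldots,Y_n$, define
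$$
\mathcal W(Y_1,\ldots,Y_n)=-2\log\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iY_i=0\Big\},
$$
with value $\infty$ if the constraints cannot be met. The JEL statistic is $W=\mathcal W(V_1,\ldots,V_n)$, and its signed root is $R=\operatorname{sign}(U)\sqrt W$. We call $W$ \emph{Bartlett correctable} at $F$ if there are constants $c_n>0$, which may depend on $F$, such that
$$\sup_{x\ge0}\big|P(W\le c_nx)-P(\chi^2_1\le x)\big|=o(n^{-1}).$$
As usual, one factor must serve all confidence levels.

\subsection{Notation and non-lattice conditions}

Define
$$
g(x)=\frac m\sigma h_1(x),\quad
d(x,y)=\frac{m(m-1)}\sigma\{h_2(x,y)-h_1(x)-h_1(y)\},\quad
f(x)=E\{d(x,X)g(X)\}.
$$
Thus $g$ is the standardized influence function. Up to an additive constant, $\sigma f$ is the rate at which the influence function changes when $F$ is tilted in the direction $g$. Our results involve seven constants:
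\begin{gather*}
\kappa=Eg^3,\qquad \mu=Eg^4,\qquad \eta=E(gf),\qquad \xi=E(g^2f),\qquad \nu=Ef^2,\\
\delta=E\,d(X_1,X_2)^2,\qquad
\zeta=\frac{m(m-1)(m-2)}{\sigma}E\{h_3(X_1,X_2,X_3)g(X_1)g(X_2)g(X_3)\},
\end{gather*}
with $\zeta=0$ when $m=2$.

An expansion of a distribution function needs some condition that excludes lattice data. Put
\begin{align*}
\varrho_1(x,x')&=E|h(x,X_2,\ldots,X_m)-h(x',X_2,\ldots,X_m)|,\\
\varrho_\infty(x,x')&=\sup_{x_2,\ldots,x_m}|h(x,x_2,\ldots,x_m)-h(x',x_2,\ldots,x_m)|.
\end{align*}
For $q\in\{1,\infty\}$ we use the following condition.
\begin{itemize}
\item[(C$_q$)] There are $c_0,\ell_0>0$ such that, for every $\ell\in(0,\ell_0]$, some exchangeable pair $(Y,Y')$ with marginal law $F$ satisfies
$$P\big\{\varrho_q(Y,Y')\le\ell,\ |g(Y)-g(Y')|\ge c_0\ell\big\}\ge c_0 .$$
\end{itemize}
Clearly (C$_\infty$) implies (C$_1$). Fix any $\vartheta\in(0,1/2)$ and write
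$$
r_n=n^{-2}\ \text{ under (C$_\infty$)},\qquad r_n=n^{-3/2+\vartheta}\ \text{ under (C$_1$) alone}.
$$

Such pairs are easy to construct. Suppose that a law on the line dominates $p(x)\,dx$, where $p\ge0$ and $\int p>0$. Give each of $(x,x+\ell)$ and $(x+\ell,x)$ the mass
\begin{equation}\label{pair}
\tfrac12\min\{p(x),p(x+\ell)\}\,dx,
\end{equation}
and put the remaining mass on the diagonal. The off-diagonal mass tends to $\int p$ as $\ell\to0$.

For example, if $h$ is non-decreasing in real arguments, as the Wilcoxon kernel is, then $\varrho_1(x,x')=|h_1(x)-h_1(x')|$. Applying \eqref{pair} to the law of $g(X)$ shows that (C$_1$) holds whenever that law has an absolutely continuous component.

\subsection{Coverage of the JEL based confidence set}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{theorem}\label{t1}
Assume \eqref{A} and {\rm(C$_1$)}. Uniformly in $x\ge0$,
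$$
P(W\le x^2)=2\Phi(x)-1-\frac{\phi(x)}n\big\{b\,x+b_3(x^3-3x)+b_5(x^5-10x^3+15x)\big\}+O(r_n),
$$
where
$$
b=\frac\mu2-\frac{\kappa^2}3-\frac\delta2+2\xi-2\nu-2\zeta-2\kappa\eta+8\eta^2,\qquad
b_3=4\eta^2-\frac{\kappa\eta}3-\nu-\frac{2\zeta}3,\qquad b_5=\frac{\eta^2}4 .
$$
\end{theorem}

A change of scale can remove only the first term in braces. This leads to the following criterion, whose negative half needs no non-lattice condition.

\begin{theorem}\label{t2}
Assume \eqref{A}, and consider the condition
\begin{equation}\label{crit}
\eta=0\quad\text{and}\quad 3\nu+2\zeta=0 .
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{crit} fails, then $W$ is not Bartlett correctable. More precisely,
$$\liminf_{n\to\infty}\ n\,\inf_{c>0}\ \sup_{x\ge0}\big|P(W\le cx)-P(\chi_1^2\le x)\big|>0 .$$
\item[(b)] If \eqref{crit} and {\rm(C$_1$)} hold, then $W$ is Bartlett correctable with $c_n=1+b/n$ and error $O(r_n)$.
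\item[(c)] For $m=2$, condition \eqref{crit} holds if and only if $f(X)=0$ almost surely. Equivalently, $\operatorname{Cov}\{h(x,X),g(X)\}$ is the same for $F$-almost all $x$.
\end{itemize}
\end{theorem}

\subsection{A Bartlett correctable JEL}

The obstruction in Theorem \ref{t2} is that the pseudo-values linearize the functional at the empirical distribution, and not at the reweighted one. We correct for this with one explicit step. The idea of linearizing again is due to Wood et al.\ (1996).

Put
$$\widehat\sigma^2=\frac1n\sum_i(V_i-U)^2,\qquad G_i=\frac{V_i-U}{\widehat\sigma},\qquad \omega=\frac U{\widehat\sigma}.$$
For distinct indices, let $A_{ij}$ and $A_{ijk}$ be the averages of $h-U$ over the $m$-subsets of the sample that contain those indices. Set them equal to zero if two indices coincide, and set $A_{ijk}=0$ if $m=2$. Let $(\widehat d_{ij})$ be the matrix $m(m-1)A_{ij}/\widehat\sigma$ after centring its rows and columns. Define
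$$
\widehat f_i=\frac1n\sum_j\widehat d_{ij}G_j,\qquad
\widehat\delta=\frac1{n^2}\sum_{i,j}\widehat d_{ij}^{\,2},\qquad
\widehat\zeta=\frac{m(m-1)(m-2)}{n^3\widehat\sigma}\sum_{i,j,k}A_{ijk}G_iG_jG_k .
$$
Let $\widehat\kappa,\widehat\mu,\widehat\eta,\widehat\xi,\widehat\nu$ be the averages of $G_i^3$, $G_i^4$, $G_i\widehat f_i$, $G_i^2\widehat f_i$ and $\widehat f_i^{\,2}$. The modified pseudo-values are
\begin{equation}\label{Vstar}
V_i^*=V_i-U\Big(\widehat f_i+\frac{\widehat\eta\,\omega}2+\frac{\widehat\zeta\,\omega^2}6\Big).
\end{equation}
Put $W^*=\mathcal W(V_1^*,\ldots,V_n^*)$ and $R^*=\operatorname{sign}(U)\sqrt{W^*}$. We set $W^*=\infty$ if $\widehat\sigma=0$ or $|\widehat\eta\omega|+|\widehat\zeta|\omega^2>1$. This convention prevents the mean of the $V_i^*$ from vanishing far from the point estimate. Finally, let
\begin{equation}\label{bstar}
b^*=\frac\mu2-\frac{\kappa^2}3-\frac\delta2+2\xi+\nu-\kappa\eta-\frac{\eta^2}4,
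\end{equation}
and let $\widehat b$ be the same expression in the estimated constants (zero if $\widehat\sigma=0$). For a linear kernel, \eqref{bstar} is the classical factor $\mu/2-\kappa^2/3$.

\begin{theorem}\label{t3}
Assume \eqref{A} and {\rm(C$_1$)}. Then, uniformly in $x\ge0$,
\begin{align*}
P(W^*\le x^2)&=2\Phi(x)-1-n^{-1}b^*x\phi(x)+O(r_n),\\
P\big\{W^*\le(1+\widehat b/n)x^2\big\}&=2\Phi(x)-1+O(r_n).
\end{align*}
Moreover, uniformly in real $x$,
$$P\big\{R^*+n^{-1/2}(\widehat\kappa/6+\widehat\eta/2)\le x\big\}=\Phi(x)+O(n^{-1}).$$
\end{theorem}

The last statement gives one-sided bounds. It parallels the signed root adjustment of DiCiccio and Romano (1989) for EL.

\section{Inference for the Sen index}

Let $X\ge0$ be income, let $z>0$ be a fixed poverty line, and assume $F(z)>0$. For a hypothesized value $\theta$, take
\begin{equation}\label{sen}
h_\theta(x,y)=\Big(1-\frac{\min(x,y)}z\Big)I(x\le z)I(y\le z)-\frac\theta2\{I(x\le z)+I(y\le z)\}.
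\end{equation}
The Sen index $S$ is the solution of $E\,h_\theta=0$. For continuous $F$, \eqref{sen} agrees almost surely with the kernel of Sreelakshmi et al.\ (2026), evaluated at $\theta$ and divided by $z$. Write $W^*(\theta)$ and $\widehat b(\theta)$ for the quantities of Section 2.3 computed from $h_\theta$.

\begin{theorem}\label{t4}
Let $h=h_S$ be given by \eqref{sen}.
\begin{itemize}
\item[(a)] For every $F$ with $\sigma>0$, the JEL statistic is not Bartlett correctable.
\item[(b)] If $F$ has a non-zero absolutely continuous component on $(0,z)$, then $\sigma>0$ and {\rm(C$_\infty$)} holds. Consequently, the set
\begin{equation}\label{ci}
\big\{\theta:\ W^*(\theta)\le\big(1+\widehat b(\theta)/n\big)\chi^2_{1,1-\alpha}\big\}
\end{equation}
covers $S$ with probability $1-\alpha+O(n^{-2})$, uniformly in $\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

Here $\chi^2_{1,1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_1$. Part (b) allows zero incomes, heaping and any upper tail.

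For this kernel $\eta$ has no fixed sign. It is negative when everyone is poor, by \eqref{eta} below. It is positive when $F(z)<1$ and all the poor share one income below $z$. Part (a) is therefore proved through Theorem \ref{t2}(c).

\section{Inference for the SST index}

The SST index $S_h$ solves $E\,h_\theta=0$ for
\begin{equation}\label{sst}
h_\theta(x,y)=\Big(1-\frac{\min(x,y)}z\Big)_+-\theta .
\end{equation}

\begin{theorem}\label{t5}
Let $h=h_{S_h}$ be given by \eqref{sst}.
\begin{itemize}
\item[(a)] For every $F$ with $\sigma>0$,
\begin{equation}\label{eta}
\eta=-\frac2{z\sigma}\int_0^z\big[E\{g(X)I(X>t)\}\big]^2dt<0,
\end{equation}
and so the JEL statistic is not Bartlett correctable.
\item[(b)] If $F$ has a non-zero absolutely continuous component on $(0,z)$, then $\sigma>0$ and {\rm(C$_\infty$)} holds. The set \eqref{ci}, computed from \eqref{sst}, covers $S_h$ with probability $1-\alpha+O(n^{-2})$, uniformly in $\alpha\in(0,1)$.
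\end{itemize}
\end{theorem}

For both indices, the sums $\sum_jh_\theta(X_i,X_j)G_j$ and $\sum_jh_\theta(X_i,X_j)^2$ are cumulative sums over the order statistics. After one sort, $V_1^*,\ldots,V_n^*$ and $\widehat b$ therefore cost $O(n)$ operations for each $\theta$.

\section{Illustration}

Let incomes be uniform on $(0,z)$, so that the two kernels coincide. With $w=1-x/z$, we have $\sigma g=w^2-1/3$ and $\sigma^2=4/45$, while $\sigma^2f$ is $w^4/6-w^2/3$ minus its mean. Integration gives
$$
\kappa=-\eta=\frac{\sqrt{20}}7,\qquad \mu=\frac{15}7,\qquad \xi=-\frac27,\qquad \nu=\frac37,\qquad \delta=\frac12 .
$$
Hence $b=1963/588$, $b_3=197/147$, $b_5=5/49$ and $b^*=499/588$. Table \ref{tab} evaluates the expansions of Theorems \ref{t1} and \ref{t3}; it is not a simulation. Rescaling JEL overcorrects at level $0.90$ and removes less than half of the error at level $0.99$.

\begin{table}[ht]
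\centering
\caption{Limit of $n\times(\text{nominal level}-\text{coverage})$ for uniform incomes}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
Level & $W$ & $W/(1+b/n)$ & $W^*$ & $W^*/(1+\widehat b/n)$\\ \hline
0.90 & 0.42 & $-0.15$ & 0.14 & 0\\
0.95 & 0.41 & 0.03 & 0.10 & 0\\
0.99 & 0.28 & 0.15 & 0.03 & 0\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

JEL gains its linear constraint at the cost of Bartlett correctability, except under condition \eqref{crit}. The Sen and SST indices never satisfy that condition when they are non-degenerate. Under a non-lattice condition, the modification \eqref{Vstar} restores the correction and keeps the linear constraint.

The results are asymptotic for a fixed $F$. They do not cover unbounded kernels, vector parameters, multi-sample statistics, estimated poverty lines or survey weights.

\section{Appendix}

Write $\eps=n^{-1/2}$. Constants may depend on $h$ and $F$. We write $Y_n=O_*(\eps^k)$ if $P(|Y_n|>\eps^{k-\beta})=O(n^{-A})$ for all $\beta,A>0$. A kernel is \emph{canonical} if it has mean zero in each argument separately. A U-statistic with a bounded canonical kernel of degree $k$ has all its $L^p$ norms of order $\eps^k$, and so it is $O_*(\eps^k)$.

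Let $H(i_1,\ldots,i_m)=h(X_{i_1},\ldots,X_{i_m})$ for distinct indices, and let $H=0$ otherwise. For a finite list $\Gamma$ of $m$-subsets of $\{1,\ldots,v\}$, define the \emph{pattern average}
$$
t_\Gamma=n^{-v}\sum_{\mathbf i\in\{1,\ldots,n\}^v}\ \prod_{B\in\Gamma}H(\mathbf i_B),\qquad\text{with limit}\qquad t^0_\Gamma=E\prod_{B\in\Gamma}h(X_B).
$$
Products of pattern averages are pattern averages. The bounded differences inequality gives $t_\Gamma=t_\Gamma^0+O_*(\eps)$. Below, $t$ is a finite vector of pattern averages. Its first entry is $t_1=n^{-m}\sum H$, whose limit is $0$.

\begin{lemma}\label{l1}
Each of $R$, $R^*$, $R^*(1+\widehat b/n)^{-1/2}$ and $R^*+\eps(\widehat\kappa/6+\widehat\eta/2)$ equals $\widetilde R+O_*(\eps^5)$, where
\begin{equation}\label{poly}
\widetilde R=\sqrt n\,p(t,n^{-1}),\qquad p(t^0,0)=0,\qquad \nabla_t\,p(t^0,0)=(\sigma^{-1},0,\ldots,0),
\end{equation}
for a fixed polynomial $p$. With $T=\sqrt n\,\omega$, both $R$ and $R^*$ have the form
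\begin{equation}\label{form}
T+\eps\,\widehat a\,T^2+\eps^2c\,T^3+O_*(\eps^3).
\end{equation}
For $R$ we have $\widehat a=\widehat\kappa/3$ and $c=\frac12+\frac49\kappa^2-\frac14\mu$. For $R^*$, add $\widehat\eta/2$ to $\widehat a$, and add $\eta^2+\frac43\kappa\eta-\xi-\frac12\nu-\frac16\zeta$ to $c$.
\end{lemma}

\begin{proof}
Consider numbers $y+Y_i$, where the $Y_i$ have average $0$, average square $1$ and $\max|Y_i|\le C$. Their EL statistic is $2\sum\log\{1+\lambda(y+Y_i)\}$, with $\lambda$ the stationary point. By the implicit function theorem, $\lambda$ is analytic in $y$ on a disc that depends only on $C$. Let $\kappa_Y$ and $\mu_Y$ be the third and fourth moments of the $Y_i$. Expansion gives
$$\mathcal W/n=y^2+\tfrac23\kappa_Yy^3+(1+\kappa_Y^2-\tfrac12\mu_Y)y^4+\cdots .$$
The signed root of $\mathcal W/n$ is therefore
\begin{equation}\label{root}
y+\tfrac13\kappa_Yy^2+\big(\tfrac12+\tfrac49\kappa_Y^2-\tfrac14\mu_Y\big)y^3+c_4y^4+c_5y^5+O(y^6),
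\end{equation}
where $c_4$ and $c_5$ are polynomials in the moments of the $Y_i$.

We have $V_i-U=m(n-1)A_i/(n-m)$, where $A_i$ is the average of $h-U$ over the $m$-subsets containing $i$. So the $V_i$ are bounded. On multiplying out, $\omega$, the seven estimated constants, and the standardized moments of the $V_i$ and $V_i^*$ all become smooth functions of $(t,n^{-1})$ near $(t^0,0)$, for a suitable $t$. The zero convention for coinciding indices contributes only pattern averages multiplied by powers of $n^{-1}$. At $(t^0,0)$ the estimated constants take their population values, so they are within $O_*(\eps)$ of them. Also $\omega=O_*(\eps)$, so the convention $W^*=\infty$ applies with probability $O(n^{-A})$ for every $A$.

For $R$ we have $y=\omega$. For $R^*$, the numbers $V_i^*/\widehat\sigma$ have mean $\omega(1-\widehat\eta\omega/2-\widehat\zeta\omega^2/6)$, variance $1-2\widehat\eta\omega+\widehat\nu\omega^2$ and third central moment $\widehat\kappa-3\widehat\xi\omega+O(\omega^2)$. Hence
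$$
y=\omega+\tfrac12\widehat\eta\omega^2+\big(\widehat\eta^2-\tfrac12\widehat\nu-\tfrac16\widehat\zeta\big)\omega^3+O(\omega^4),\qquad
\kappa_Y=\widehat\kappa+3(\widehat\kappa\widehat\eta-\widehat\xi)\omega+O(\omega^2).
$$
Substitution in \eqref{root} gives \eqref{form}.

In both cases the first five terms of \eqref{root} equal $t_1$ times a smooth function whose value at $(t^0,0)$ is $\sigma^{-1}$. The two adjustments of $R^*$ add $n^{-1}$ times a smooth function. Take $p$ to be the Taylor polynomial of degree five at $(t^0,0)$.
\end{proof}

The next lemma provides the Edgeworth expansion. In part (b) we expand in the interactions among a few observations, as in Bickel et al.\ (1986). We first write those observations as fair choices between two points, a device used for concentration functions by Aizenman et al.\ (2009). Choosing the two points at a distance matched to the frequency keeps the interactions small.

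\begin{lemma}\label{l2}
Let $\widetilde R$ satisfy \eqref{poly}, and let $\psi_n$ be its characteristic function.

{\rm(a)} The first four cumulants of $\widetilde R$ have the form
$$\eps k_1+O(\eps^3),\qquad 1+\eps^2k_2+O(\eps^4),\qquad \eps k_3+O(\eps^3),\qquad \eps^2k_4+O(\eps^4).$$
There are $c,C>0$ and polynomials $P_1,P_2,P_3$, with $P_1$ and $P_3$ odd, such that for $|\lambda|\le c\sqrt n$,
$$
\Big|\psi_n(\lambda)-e^{-\lambda^2/2}\Big\{1+\sum_{j=1}^3\eps^jP_j(i\lambda)\Big\}\Big|\le C\eps^4|\lambda|(1+|\lambda|)^Ce^{-\lambda^2/4}.
$$
Here $P_2(u)=\frac12(B_1u^2+B_3u^4+B_5u^6)$, with
$$B_1=k_1^2+k_2,\qquad B_3=(k_4+4k_1k_3)/12,\qquad B_5=k_3^2/36 .$$

{\rm(b)} Assume {\rm(C$_1$)}, and let $R'=\widetilde R+O_*(\eps^5)$. Then, uniformly in $x$ (non-negative in the first line),
\begin{align*}
P(|R'|\le x)&=2\Phi(x)-1-\frac{\phi(x)}n\big\{B_1x+B_3(x^3-3x)+B_5(x^5-10x^3+15x)\big\}+O(r_n),\\
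P(R'\le x)&=\Phi(x)-\eps\phi(x)\{k_1+k_3(x^2-1)/6\}+O(n^{-1}).
\end{align*}
\end{lemma}

\begin{proof}
(a) For some fixed $v$ we can write
\begin{equation}\label{sum}
\widetilde R=n^{1/2-v}\sum_{\mathbf i\in\{1,\ldots,n\}^v}\Xi_{\mathbf i}.
\end{equation}
Here $\Xi_{\mathbf i}$ is a fixed polynomial in $n^{-1}$ and the values $H(\mathbf i_B)$, and so is bounded.

The joint cumulant of $j$ summands vanishes unless their index tuples are connected through shared indices. In that case the tuples contain $k\le j(v-1)+1$ distinct indices. Each pattern of equalities occurs $n(n-1)\cdots(n-k+1)$ times. Hence $\cum_j(\widetilde R)$ is $\eps^{j-2}$ times a polynomial in $\eps^2$. By \eqref{poly}, $\widetilde R=\eps\sum g(X_i)+O_*(\eps)$, so the mean tends to $0$ and the variance to $1$. This gives the stated form of the cumulants.

We next use the following bound of F\'eray, M\'eliot and Nikeghbali (2016, Chapter 9). Suppose that $N$ variables bounded by $M$ have a dependency graph of maximal degree $D$. Then the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}N(D+1)^{j-1}M^j$ in absolute value.

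In \eqref{sum} we have $N=n^v$ and $D+1\le v^2n^{v-1}$. Thus $|\cum_j(\widetilde R)|\le j!\,C^j\eps^{j-2}$. For small $c$, the cumulant series converges to $\log\psi_n(\lambda)$ on $|\lambda|\le c\sqrt n$. Its terms with $j\ge3$ sum to at most $\lambda^2/8$ in modulus, and those with $j\ge6$ sum to $O(\eps^4\lambda^6)$. Exponentiating gives the stated bound. The power $(i\lambda)^j$ is accompanied only by powers of $\eps$ that have the parity of $j$, so $P_1$ and $P_3$ are odd.

(b) We show that
\begin{equation}\label{high}
\sup\big\{|\psi_n(\lambda)|:\ c\sqrt n\le|\lambda|\le r_n^{-1}\big\}=O(n^{-3}).
\end{equation}
Fix such a $\lambda$. Put $\ell=\ell_1\sqrt n/|\lambda|$, where $\ell_1=\min(c\ell_0,\sigma/m)$. Let $s=\ell$ under (C$_\infty$), and $s=2\sup|h|$ otherwise. In both cases
\begin{equation}\label{ratio}
s/(n\ell)\le Cn^{-\vartheta}.
\end{equation}
All the bounds below are uniform in $\lambda$.

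\emph{Step 1: conditioning.} Let $n_0=\lceil\log^2n\rceil$. For $i\le n_0$, draw independent pairs $(Y_i,Y_i')$ as in (C$_q$), and independent fair signs $\tau_i$. Set $X_i=Y_i$ if $\tau_i=1$, and $X_i=Y_i'$ otherwise. Call $i$ \emph{active} if its pair satisfies the two inequalities of (C$_q$). For active $i$, the kernel $\Delta_i=h(Y_i,\cdot)-h(Y_i',\cdot)$ is bounded by $s$, and its mean absolute value is at most $\ell$.

Condition on everything except the active signs. Outside an event of probability $O(n^{-3})$, the following three statements hold.
\begin{itemize}
\item[(i)] At least $c_0n_0/2$ indices are active.
\item[(ii)] For every choice of the active signs, $|t-t^0|\le n^{-1/4}$.
\item[(iii)] For each active $i$, the U-statistics of $X_{n_0+1},\ldots,X_n$ with kernels $\Delta_i$ and $|\Delta_i|$ are within $\ell/\log n$ of their means.
\end{itemize}
Statement (i) is a binomial tail bound. Statement (ii) holds because the signs move $t$ by only $O(n_0/n)$. For (iii), both kernels have variance at most $s\ell$. Bernstein's inequality for U-statistics (Hoeffding, 1963) bounds each failure probability by $2\exp\{-c'n\ell/(s\log^2n)\}$, which is negligible by \eqref{ratio}.

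\emph{Step 2: first differences.} Change one active sign $\tau_i$ from $-1$ to $1$. A product in a pattern average changes by at most a constant times the sum of $|\Delta_i|$ over its factors containing $i$. By (iii) and \eqref{ratio}, each entry of $t$ changes by $O\{(\ell+sn_0/n)/n\}=O(\ell/n)$. In the same way, $t_1$ changes by $n^{-1}[\sigma\{g(Y_i)-g(Y_i')\}+o(\ell)]$.

By (ii) and \eqref{poly}, $\lambda\widetilde R$ therefore changes by $\theta_i+o(1)$, whatever the other signs, where
$$\theta_i=\lambda\eps\{g(Y_i)-g(Y_i')\},\qquad c_0\ell_1\le|\theta_i|\le m\ell_1/\sigma\le1 .$$

\emph{Step 3: second differences.} Only $O(n^{v-2})$ terms of \eqref{sum} involve two given indices. Each of them changes by $O(s)$ when an active sign changes. Every mixed second difference of $\lambda\widetilde R$ in the active signs is therefore $O(|\lambda|n^{-3/2}s)$, which is $O(n^{-\vartheta})$ by \eqref{ratio}.

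\emph{Step 4: expansion.} By \eqref{sum}, $\lambda\widetilde R$ is a multilinear polynomial of degree at most $v$ in the active signs. Write it as $a_0+\sum a_i\tau_i+M$, where $M$ contains the terms of degree two or more. Step 2 gives $a_i=\theta_i/2+o(1)$, so $|\cos a_i|\le\rho$ for a constant $\rho<1$. By Step 3, the absolute values of the coefficients of $M$ sum to $O(n_0^vn^{-\vartheta})$.

Expand $e^{iM}$ in its Taylor series, with a remainder of order $K$. Each retained monomial involves at most $Kv$ signs. Averaging over every other active sign produces a factor $\cos a_i$. The conditional characteristic function is thus at most
$$C\rho^{\,c_0n_0/2-Kv}+C(n_0^vn^{-\vartheta})^K .$$
Taking $K>3/\vartheta$ proves \eqref{high}.

Apply Esseen's smoothing inequality on $|\lambda|\le r_n^{-1}$, using (a) and \eqref{high}. This gives the Edgeworth expansion of $\widetilde R$ through order $\eps^3$, with uniform error $O(r_n)$. The expansion has a bounded derivative, so it also holds for $R'$. Since $P_1$ and $P_3$ are odd, the terms of order $\eps$ and $\eps^3$ give no mass to $[-x,x]$. Both formulae follow.
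\end{proof}

It remains to compute the cumulants. For bounded canonical kernels of degrees one, two and three, write
$$
Z[u]=\eps\sum_iu(X_i),\quad Q[k]=\eps^2\sum_{i\ne j}k(X_i,X_j),\quad
C[k]=\eps^3\sum_{i,j,l\text{ distinct}}k(X_i,X_j,X_l).
$$
Put $Z=Z[g]$. Inner products and norms are taken in $L^2$ of products of $F$. For a kernel of degree two, $(ku)(x)=E\{k(x,X)u(X)\}$; in particular $f=dg$.

\begin{lemma}\label{l3}
Suppose that $\widetilde R$ satisfies \eqref{poly} and has the form \eqref{form}, with $\widehat a=a+\eps Z[\dot a]+O_*(\eps^2)$ for a bounded centred function $\dot a$. Put $a'=\ip g{\dot a}$ and
$$
\Lambda=\tfrac12-\xi-\tfrac12\nu-\tfrac13\zeta+\tfrac38\kappa^2+\tfrac54\kappa\eta+\eta^2-a(\kappa+\eta)+a'+c .
$$
Then
\begin{gather*}
k_1=a-\tfrac12\kappa-\eta,\qquad k_3=6a-2\kappa-3\eta,\qquad k_4=24\Lambda-2\mu+12(a+k_1)^2,\\
k_2=6\Lambda-\tfrac12\delta+2\xi+\nu+2a\kappa+2k_1^2-\kappa^2-\tfrac52\kappa\eta-\eta^2 .
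\end{gather*}
The statistics $\widehat\kappa$ and $\widehat\eta$ have expansions of the kind assumed for $\widehat a$, with
\begin{equation}\label{prime}
\kappa'=\mu-3+3\xi-\tfrac32\kappa(\kappa+2\eta),\qquad \eta'=2\xi+2\nu+\zeta-\tfrac32\eta(\kappa+2\eta).
\end{equation}
\end{lemma}

\begin{proof}
We may take $\sigma=1$. Let $e$ be $m(m-1)(m-2)$ times the canonical part of $h_3$, so that $\zeta=\ip e{g^{\otimes3}}$. Subscripts denote evaluation at sample points.

\emph{Step 1: the sample quantities.} The Hoeffding decomposition gives
\begin{align*}
\sqrt n\,U&=Z+\tfrac12\eps Q[d]+\tfrac16\eps^2C[e]+O_*(\eps^3),\\
V_i&=g_i+\eps v_i+\tfrac12\eps^2w_i-\tfrac12\eps^2Q[d]+O_*(\eps^3),
\end{align*}
uniformly in $i$. Here $v_i=\eps\sum_{j\ne i}d_{ij}$, and $w_i=\eps^2\sum e_{ijl}$ with the sum over distinct $j,l\ne i$. The averages over $i$ of $g_iv_i$, $v_i^2$ and $g_iw_i$ are, respectively,
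$$
Z[f]+\eps Q[k^{(1)}]+O_*(\eps^2),\qquad \delta+Q[k^{(2)}]+O_*(\eps),\qquad Q[k^{(3)}]+O_*(\eps),
$$
where
$$k^{(1)}=g(x)d(x,y)-f(y),\quad k^{(2)}=E\{d(X,x)d(X,y)\},\quad k^{(3)}=E\{g(X)e(X,x,y)\}.$$
Let $k$ be the symmetrization of $2k^{(1)}+k^{(2)}+k^{(3)}$, and let $s=g^2-1+2f$. Then
$$\widehat\sigma^2=1+\eps Z[s]+\eps^2(\delta-Z^2+Q[k])+O_*(\eps^3).$$
We record that
\begin{gather*}
\ip k{g\otimes g}=2\xi+\nu+\zeta,\qquad s_1:=\ip gs=\kappa+2\eta,\qquad \ip fs=\xi+2\nu,\\
\ip{g^2}s=\mu-1+2\xi,\qquad \|s\|^2=\mu-1+4\xi+4\nu .
\end{gather*}

For $i\ne j$, the quantity $m(m-1)A_{ij}$ equals $d_{ij}+\eps^2\sum_{l\ne i,j}e_{ijl}+O_*(\eps^2)$, apart from terms depending on at most one of $i$ and $j$. Centring removes those terms. Also $V_i-U=g_i-\eps Z+\eps v_i+O_*(\eps^2)$. Therefore
\begin{align*}
\widehat\sigma^3\widehat\kappa&=\kappa+\eps Z\big[g^3-\kappa-3g+3d(g^2)\big]+O_*(\eps^2),\\
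\widehat\sigma^3\widehat\eta&=\eta+\eps Z\big[2(gf-\eta)+2df+k^{(3)}g\big]+O_*(\eps^2).
\end{align*}
Dividing by $\widehat\sigma^3$ and taking inner products with $g$ gives \eqref{prime}.

\emph{Step 2: canonical form.} Put $u=ag-s/2$. Substitution in \eqref{form} gives
$$\widetilde R=Z+\eps\big(\tfrac12Q[d]+Z\,Z[u]\big)+\eps^2R_2+O_*(\eps^3),$$
where
\begin{align*}
R_2={}&\tfrac16C[e]-\tfrac14Q[d]Z[s]+\tfrac38Z\,Z[s]^2-\tfrac12Z(\delta-Z^2+Q[k])\\
&+aZ\big(Q[d]-Z\,Z[s]\big)+Z^2Z[\dot a]+cZ^3 .
\end{align*}
Separating coincident indices gives, for symmetric $l$,
\begin{align*}
Z\,Z[u]&=\ip gu+Q[g\otimes u]+\eps Z[gu-\ip gu],\\
Q[l]Z[u_1]&=C[l\otimes u_1]+2Z[lu_1]+O_*(\eps),\\
Z[u_1]Z[u_2]Z[u_3]&=C[u_1\otimes u_2\otimes u_3]+Z\big[\ip{u_1}{u_2}u_3+\ip{u_1}{u_3}u_2+\ip{u_2}{u_3}u_1\big]+O_*(\eps).
\end{align*}
So $R_2=C[\gamma]+Z[r]+O_*(\eps)$ for some canonical $\gamma$ and $r$. Term by term,
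\begin{align*}
\ip\gamma{g^{\otimes3}}&=\tfrac16\zeta-\tfrac14\eta s_1+\tfrac38s_1^2+\tfrac12(1-2\xi-\nu-\zeta)+a(\eta-s_1)+a'+c=\Lambda,\\
\ip gr&=3\Lambda+\tfrac12(\xi-\nu-\delta)+\tfrac38(\|s\|^2-s_1^2)+\tfrac34\eta s_1-a\eta .
\end{align*}
With $\beta=d+g\otimes u+u\otimes g$, we have reached
$$
\widetilde R=\eps\ip gu+Z+\eps^2Z[gu-\ip gu+r]+\tfrac12\eps Q[\beta]+\eps^2C[\gamma]+O_*(\eps^3).
$$

\emph{Step 3: cumulants.} All these variables are bounded by powers of $n$, so the remainder changes the first four cumulants by $o(\eps^2)$. Counting connected index patterns gives the standard formulae for a symmetric statistic (compare Bentkus et al., 1997):
\begin{gather*}
k_1=\ip gu,\qquad k_2=2\ip{g^2}u+2\ip gr+\tfrac12\|\beta\|^2,\qquad k_3=\kappa+3\ip g{\beta g},\\
k_4=\mu-3+12\ip{g^2}{\beta g}+12\|\beta g\|^2+24\Lambda .
\end{gather*}
The stated values follow on inserting
\begin{gather*}
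\beta g=(a+k_1)g-\tfrac12(g^2-1),\qquad 2\ip{g^2}u=2a\kappa-(\mu-1+2\xi),\\
\tfrac12\|\beta\|^2=\tfrac12\delta+2a\eta-(\xi+2\nu)+2k_1^2+\tfrac14(\|s\|^2-s_1^2).\qedhere
\end{gather*}
\end{proof}

\noindent{\bf Proof of Theorem \ref{t1}:}
For $R$, Lemma \ref{l1} gives $a=\kappa/3$, $a'=\kappa'/3$ and $c=\frac12+\frac49\kappa^2-\frac14\mu$. Hence
\begin{equation}\label{Lam}
\Lambda=\frac\mu{12}-\frac{\kappa^2}{72}-\Big(\frac\nu2+\frac\zeta3+\frac{\kappa\eta}{12}-\eta^2\Big).
\end{equation}
Lemma \ref{l3} then gives
$$
k_1=-\frac\kappa6-\eta,\qquad k_3=-3\eta,\qquad k_4=36\eta^2-6\kappa\eta-12\nu-8\zeta,\qquad k_1^2+k_2=b .
$$
Thus $(B_1,B_3,B_5)=(b,b_3,b_5)$; this computation does not use (C$_1$). Lemma \ref{l2}(b) completes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t2}:}
Condition \eqref{crit} is equivalent to $b_3=b_5=0$.

(a) Fix $s>0$ and put $y=s/(1+s)$. The function $x\mapsto e^{-sx^2/2}$ is bounded and Lipschitz. With $N$ standard normal, Lemma \ref{l1} therefore gives $Ee^{-sW/2}=E\psi_n(\sqrt sN)+O(n^{-2})$. By Lemma \ref{l2}(a),
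\begin{equation}\label{lap}
(1+s)^{1/2}Ee^{-sW/2}=1+\frac{-by+3b_3y^2-15b_5y^3}{2n}+O(n^{-2}).
\end{equation}
Suppose that the lower limit in (a) is zero. Then, along a subsequence, the Kolmogorov distance between $W$ and some $c_n\chi_1^2$ is $o(n^{-1})$. That distance bounds the difference between the expectations of any monotone function with values in $[0,1]$. So the left side of \eqref{lap} equals $\{1+(c_n-1)y\}^{-1/2}+o(n^{-1})$.

Taking $y=1/2$ shows that $n(c_n-1)$ converges along the subsequence. It follows that $-by+3b_3y^2-15b_5y^3$ is linear on $(0,1)$. Hence $b_3=b_5=0$, a contradiction.

(b) Apply Theorem \ref{t1} at $x(1+b/n)^{1/2}$ and expand $\Phi$.

(c) For $m=2$ we have $\zeta=0$. So \eqref{crit} forces $\nu=Ef^2=0$, and conversely $f=0$ gives $\eta=\nu=0$. The last assertion holds because $f(x)=2\sigma^{-1}\operatorname{Cov}\{h(x,X),g(X)\}-1$ and $Ef=0$. \qed

\medskip
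\noindent{\bf Proof of Theorem \ref{t3}:}
By Lemma \ref{l1} and \eqref{prime}, passing from $R$ to $R^*$ increases $\Lambda$ by
$$
-\frac\eta2(\kappa+\eta)+\frac{\eta'}2+\eta^2+\frac43\kappa\eta-\xi-\frac\nu2-\frac\zeta6
=\frac\nu2+\frac\zeta3+\frac{\kappa\eta}{12}-\eta^2 .
$$
This cancels the bracket in \eqref{Lam}. For $R^*$ we thus have $\Lambda=\mu/12-\kappa^2/72$ and $a=\kappa/3+\eta/2$. Lemma \ref{l3} gives
$$k_1=-\frac\kappa6-\frac\eta2,\qquad k_3=k_4=0,\qquad k_1^2+k_2=b^* .$$
Lemma \ref{l2}(b) now gives the first assertion.

Since $\widehat b=b^*+O_*(\eps)$, we have $R^*(1+\widehat b/n)^{-1/2}=R^*-\frac12\eps^2b^*Z+O_*(\eps^3)$. In the proof of Lemma \ref{l3}, this replaces $r$ by $r-b^*g/2$. It lowers $k_2$ by $b^*$ and leaves $k_1,k_3,k_4$ unchanged, so $B_1=B_3=B_5=0$. Lemmas \ref{l1} and \ref{l2}(b) give the second assertion. As in Barndorff-Nielsen and Hall (1988), parity is the reason that estimating the factor costs nothing at order $n^{-3/2}$.

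Finally, adding $\eps(\widehat\kappa/6+\widehat\eta/2)=-\eps k_1+O_*(\eps^2)$ to $R^*$ makes $k_1$ zero and keeps $k_3=0$. The one-sided formula of Lemma \ref{l2}(b) gives the third assertion. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t4}:}
Let $J(x)=I(x\le z)$ and $J_t(x)=I(t<x\le z)$. Then
\begin{equation}\label{senrep}
h(x,y)=J(x)J(y)-\frac1z\int_0^zJ_t(x)J_t(y)\,dt-\frac S2\{J(x)+J(y)\}.
\end{equation}

(a) Put $a=E(gJ)$ and $a_t=E(gJ_t)$. By \eqref{senrep}, $\sigma f/2=k-Ek$, where
$$k(x)=a-\frac1z\int_0^xa_t\,dt\quad(x\le z),\qquad k(x)=0\quad(x>z).$$
By Theorem \ref{t2}, it is enough to show that $k(X)$ is not almost surely constant. Suppose that it is.

Let $x_-$ and $x_+$ be the end points of the support of $F$ restricted to $[0,z]$. The function $k$ is continuous on $[0,z]$, constant on that support, and affine on each gap of the support. Hence it is constant on $[x_-,x_+]$. Now $a_t$ is right-continuous and vanishes for $t\ge x_+$, so $a_t=0$ for all $t\in[x_-,z]$. Thus $g=0$ almost surely on $(x_-,z]$.

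If $a=0$, then $g=0$ almost surely on all of $[0,z]$. Since $g$ is constant on $(z,\infty)$ and has mean zero, $g=0$ almost surely. This contradicts $Eg^2=1$.

If $a\ne0$, then $F(z)<1$, so the constant value of $k$ is $0$. As $a_t=a$ for $t<x_-$, we get $0=k(x_-)=a(1-x_-/z)$. Then $x_-=z$, so $S=0$ and $h=0$ almost surely. This contradicts $\sigma>0$.

(b) Choose $x_1\in(0,z)$ so that the absolutely continuous component has positive mass on both $(0,x_1)$ and $(x_1,z)$. For $0\le x<x'\le x_1$, \eqref{senrep} gives
\begin{equation}\label{lip}
\varrho_\infty(x,x')\le\frac{x'-x}z,\qquad h_1(x)-h_1(x')\ge\{F(z)-F(x_1)\}\frac{x'-x}z .
\end{equation}
In particular $\sigma>0$. Apply \eqref{pair} with shift $z\ell$, taking $p$ to be the density of that component restricted to $(0,x_1)$. This verifies (C$_\infty$), and Theorem \ref{t3} applies with $r_n=n^{-2}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t5}:}
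Here $h(x,y)=1-S_h-z^{-1}\int_0^zI(x>t)I(y>t)\,dt$. With $c_t(x)=I(x>t)-\{1-F(t)\}$, we have
$$
\sigma g=-\frac2z\int_0^z\{1-F(t)\}c_t\,dt,\qquad \sigma d=-\frac2z\int_0^zc_t\otimes c_t\,dt .
$$
The second formula gives the equality in \eqref{eta}. If $\eta=0$, then $\ip g{c_t}=0$ for almost every $t\in(0,z)$. The first formula would then give $\|g\|^2=0$, which is impossible. So $\eta<0$, and (a) follows from Theorem \ref{t2}(a).

The inequalities \eqref{lip} hold for this kernel too, so (b) follows as in Theorem \ref{t4}. \qed

\begin{thebibliography}{99}

\bibitem{} Aizenman, M., Germinet, F., Klein, A., and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. \emph{Probability Theory and Related Fields}, 143, 219--238.

\bibitem{} Barndorff-Nielsen, O. E., and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika}, 75, 374--378.

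\bibitem{} Bentkus, V., G\"otze, F., and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. \emph{The Annals of Statistics}, 25, 851--896.

\bibitem{} Bickel, P. J., G\"otze, F., and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. \emph{The Annals of Statistics}, 14, 1463--1484.

\bibitem{} Bishop, J. A., Formby, J. P., and Zheng, B. (1997). Statistical inference and the Sen index of poverty. \emph{International Economic Review}, 38, 381--387.

\bibitem{} Bloznelis, M., and G\"otze, F. (2022). Edgeworth approximations for distributions of symmetric statistics. \emph{Probability Theory and Related Fields}, 183, 1153--1235.

\bibitem{} Chen, S. X., and Cui, H. (2006). On Bartlett correction of empirical likelihood in the presence of nuisance parameters. \emph{Biometrika}, 93, 215--220.

\bibitem{} Corcoran, S. A. (1998). Bartlett adjustment of empirical discrepancy statistics. \emph{Biometrika}, 85, 967--972.

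\bibitem{} Davidson, R. (2009). Reliable inference for the Gini index. \emph{Journal of Econometrics}, 150, 30--40.

\bibitem{} DiCiccio, T., Hall, P., and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{The Annals of Statistics}, 19, 1053--1061.

\bibitem{} DiCiccio, T. J., and Romano, J. P. (1989). On adjustments based on the signed root of the empirical likelihood ratio statistic. \emph{Biometrika}, 76, 447--456.

\bibitem{} F\'eray, V., M\'eliot, P.-L., and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Cham: Springer.

\bibitem{} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem{} Jing, B. Y., and Wood, A. T. A. (1996). Exponential empirical likelihood is not Bartlett correctable. \emph{The Annals of Statistics}, 24, 365--369.

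\bibitem{} Jing, B. Y., Yuan, J., and Zhou, W. (2009). Jackknife empirical likelihood. \emph{Journal of the American Statistical Association}, 104, 1224--1232.

\bibitem{} Maesono, Y. (1997). Edgeworth expansions of a studentized U-statistic and a jackknife estimator of variance. \emph{Journal of Statistical Planning and Inference}, 61, 61--84.

\bibitem{} Matsushita, Y., and Otsu, T. (2021). Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. \emph{Biometrika}, 108, 661--674.

\bibitem{} Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 75, 237--249.

\bibitem{} Putter, H., and van Zwet, W. R. (1998). Empirical Edgeworth expansions for symmetric statistics. \emph{The Annals of Statistics}, 26, 1540--1569.

\bibitem{} Sen, A. (1976). Poverty: An ordinal approach to measurement. \emph{Econometrica}, 44, 219--231.

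\bibitem{} Shorrocks, A. F. (1995). Revisiting the Sen poverty index. \emph{Econometrica}, 63, 1225--1230.

\bibitem{} Sreelakshmi, N., Suresh, S., and Kattumannil, S. K. (2026). Empirical likelihood inference for Sen and Sen--Shorrocks--Thon indices. arXiv:2603.17327.

\bibitem{} Wood, A. T. A., Do, K.-A., and Broom, B. M. (1996). Sequential linearization of empirical likelihood constraints with application to U-statistics. \emph{Journal of Computational and Graphical Statistics}, 5, 365--385.

\bibitem{} Xu, K. (1998). Statistical inference for the Sen--Shorrocks--Thon index of poverty intensity. \emph{Journal of Income Distribution}, 8, 143--152.

\end{thebibliography}

\end{document}
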